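# Balanced Corgi: Near-Tight Limits of One Offline Pass for Storage-Aware SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD on block storage slows down when the examples in a block resemble one another. The Corgi² algorithm [1] addresses this with one offline pass, which divides the excess block-wise gradient variance by the number $n$ of blocks in the buffer. We determine how much more a single pass can achieve. Suppose $d$ summary statistics of each block are known in advance. A buffer of $O(d\log d)$ blocks then suffices to cancel the entire excess variance that these statistics explain, while still dividing the rest by $\Omega(n)$. This buffer size is independent of the number of blocks, the block size, and the magnitudes of the statistics. We prove that $\Omega(d)$ blocks are necessary, that the factor $n$ on the remainder is optimal, and that cancellation is impossible without advance knowledge. The construction rests on a new exact, fractional counterpart of the Steinitz lemma.

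## 1 Introduction

Large training sets are stored in blocks, and fetching one example costs about as much as fetching its whole block. Loaders such as CorgiPile [2] therefore sample blocks rather than examples. Their convergence is governed by the variance of a block's mean gradient. For blocks of $b$ similar examples, this can be $b$ times larger than for shuffled data.

Livne, Kaplun, Malach and Shalev-Shwartz [1] proposed an inexpensive remedy. Before training, their Corgi² algorithm loads random groups of $n$ blocks, mixes each group, and writes it back. If the block variance was $h_D\sigma^2/b$, where $\sigma^2$ bounds the variance of one example, the parameter $h_D$ becomes
$$h_D'=1+\Big(\frac1n-\frac1{nb}\Big)h_D. \tag{1}$$
For homogeneous blocks $h_D\approx b$, so matching a full shuffle takes a buffer of about $b$ blocks.

We ask how far (1) can be improved with the same buffer and the same reads and writes. Corgi² ignores the contents of the blocks, although a small *index* describing them, such as their class histograms, is often available. With an index, one can combine blocks in proportions that make their biases cancel. The obstacle is that exact proportions leave blocks partly used, and the leftovers occupy the buffer. We show that these leftovers need not accumulate, however long the pass is.

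**Our Contributions.**

1. For an index with $d$ numbers per block and a buffer of $n\ge Cd\log(d+1)$ blocks, we construct a pass with $h_D'=1+O((1+h_R)/n)$. Here $h_R$ is the part of $h_D$ that the index does not explain (Theorem 1). The gain carries over to the convergence rate (Theorem 5).
2. We show that any vectors in $\mathbb R^d$ can be used up gradually so that the running sum stays *exactly* on a line and only $O(d\log d)$ vectors are partly used at any moment (Theorem 2).
3. We prove a lower bound for every spectrum of the block covariance, valid even for algorithms that know all the data (Theorem 3). It matches our construction up to constants and a factor $\log n$ in the number of eigenvalues removed. We also prove lower bounds for algorithms without an index (Theorem 4).

**Related Work.** The closest works are [1, 2]. The I/O cost of full permutation goes back to Aggarwal and Vitter [3]. GraB [4] uses gradients to order examples and assumes random access. Block reshuffling is studied in [5].

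Two existing approaches to balancing apply to our problem. The first is to order whole blocks by the Steinitz lemma [6]. Even with the recent optimal Euclidean constant $O(\sqrt d)$ [7], this only bounds the squared mean of $n$ consecutive centered unit-ball vectors by $O(d/n^2)$. Reaching $1/b$ then takes $n\approx\sqrt{db}$.

The second is to split items. The cube method [8] and recombination [9] produce one balanced sample, and [9] bounds its error by a spectral tail. Consensus splitting [10] produces many exactly balanced parts with few cuts in total. It does not control how many items are partly used *at once*, and recursive halving gives $O(d\log N)$ for $N$ items (Lemma 2). We know of no earlier bound independent of $N$.

Our proof borrows several ideas. Lemma 1 is a simple form of sub-isotropic rounding [11]. We use Lewis-weight sampling [12, 13], regression calibration [14], and the standard pruning argument for finding a subhypergraph of large minimum degree. Adding the squared residual norm as a constraint appears in [9].

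## 2 Setting and Algorithm

We minimize $F=\frac1m\sum_e f_e$ over $m=Nb$ examples, stored in blocks $B_1,\dots,B_N$ of size $b$.

A *one-pass algorithm with buffer $n$* reads each block once, in any order, and holds at most $nb$ examples at a time. It writes $N$ new blocks, each made of $b$ examples that then leave the buffer. It therefore makes $2N$ queries, preserves the dataset, and can run in place. The without-replacement variant of Corgi² is an example. As in [1], we charge for data access and not for computation.

An *index* is a list $a_1,\dots,a_N\in\mathbb R^d$, with $d\ge1$, known before the pass. The index and the plan derived from it are not counted against the buffer.

> **Algorithm 1: BalancedCorgiShuffle**
>
> **Input:** blocks $B_i$, index $a_i$, buffer size $n$.
>
> 1. Group the output blocks into consecutive *windows* of $\Theta(n)$ blocks.
> 2. Using only the index, draw a *plan* $X$, where $X_{ji}$ is the fraction of $B_i$ sent to window $j$ (Appendix B.1).
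> 3. Round $X$ to an assignment of examples to windows.
> 4. For each window in turn, read the unread blocks that contribute to it, shuffle its examples uniformly, and write them out.

The online stage is CorgiPile, unchanged.

## 3 Theory

### 3.1 Notations and Assumptions

Fix a parameter $\mathbf x$. Let $\gamma_e=\nabla f_e(\mathbf x)-\nabla F(\mathbf x)$, and let $\bar\gamma_i$ be its mean over $B_i$. We assume $\frac1m\sum_e\|\gamma_e\|^2\le\sigma^2$. Define
$$V(\mathbf x)=\frac1N\sum_i\|\bar\gamma_i\|^2,\qquad R(\mathbf x)=\min_{\Lambda\text{ affine}}\frac1N\sum_i\|\bar\gamma_i-\Lambda(a_i)\|^2 .$$
Thus $V$ is the block variance and $R\le V$ is the part that the index does not explain. We write $\widetilde V$ for the block variance after the pass. The letters $c,C,C_0,C_1$ denote universal positive constants, and $\lesssim$ hides such a constant.

For example, if the index holds class histograms, only within-class differences contribute to $R$. For least squares with $p$ parameters, the block averages of the sufficient statistics give $d=p(p+3)/2$ and $R(\mathbf x)=0$ for all $\mathbf x$.

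### 3.2 Main Result

**Theorem 1.** *Let $n\ge Cd\log(d+1)$. For all $N$, $b$ and every index in $\mathbb R^d$, Algorithm 1 is a one-pass algorithm with buffer $n$. For every dataset and every $\mathbf x$, it satisfies*
$$\mathbb E\,\widetilde V(\mathbf x)\le\Big(1+\frac Cn\Big)\frac{\sigma^2}{b}+\frac Cn\,R(\mathbf x).$$

If $R\le h_R\sigma^2/b$, this reads $h_D'=1+C(1+h_R)/n$. With an uninformative index, it recovers (1) up to a constant. When $R=0$, the original block variance disappears from the bound.

The main ingredient is the following geometric statement.

**Theorem 2.** *Let $a_1,\dots,a_N\in\mathbb R^d$, let $g_1,\dots,g_N$ be vectors with sum zero in any Euclidean space, and let $k\ge C_0d\log(d+1)$ be an integer. There is a continuous, piecewise linear, coordinatewise nondecreasing path $z:[0,1]\to[0,1]^N$ from $\mathbf 0$ to $\mathbf 1$ such that:*

1. *$\sum_i z_i(t)=tN$ and $\sum_i z_i(t)a_i=t\sum_i a_i$ for all $t$;*
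2. *at every $t$, at most $C_1k$ coordinates lie strictly between $0$ and $1$;*
3. *$\int_0^1\|\sum_i z_i'(t)g_i\|^2\,dt\le C_1\frac Nk\sum_i\|g_i\|^2$.*

Unlike the Steinitz lemma, Theorem 2 assumes no bound on the $a_i$ and allows no error in part 1. If the $a_i$ are the $d$ standard basis vectors, all $d$ must be partly used at time $1/2$.

**Proof Sketch.** Recursive halving handles $\mathrm{poly}(k)$ vectors with $O(k+d\log k)=O(k)$ of them partly used. A volume argument shows that, after setting aside $\mathrm{poly}(k)$ heavy vectors and a basis, every remaining vector is negligible on its own.

For these light vectors, a random tuple of $2k$ of them can produce the required velocity with probability at least $1/2$. Redrawing the tuple whenever a member runs out would leave too many leftovers. Instead, we prune the set of good tuples to a subset in which *any one* member has many substitutes. We can then replace only the member that ran out.

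Running the heavy and light parts together consumes a constant fraction of the data and finishes a constant fraction of the old leftovers. Iterating proves Theorem 2 (Appendix A). For Theorem 1, a minimax argument removes the dependence of the path on the unknown residuals $g_i$ (Appendix B.1).

#### 3.2.1 Lower Bounds

Our lower bounds use losses $f_e(\mathbf x)=\frac12\|\mathbf x-c_i\|^2$ for $e\in B_i$. All variances are then independent of $\mathbf x$, and we may take $\sigma^2=V$.

**Theorem 3.** *Fix $n$, $b$ and $\nu_1\ge\dots\ge\nu_p\ge0$. For infinitely many $N$ there is such a dataset whose block covariance $\frac1N\sum_i\bar\gamma_i\bar\gamma_i^\top$ has eigenvalues $\nu_j$, and on which every run of every one-pass algorithm with buffer $n$ has*
$$\widetilde V\ge\frac1{16n}\sum_{j\ge16n}\nu_j .$$

A flat spectrum with $p\ge32n$ gives $\widetilde V\ge V/(32n)$. Hence the term $R/n$ in Theorem 1 is optimal. Also, the index $a_i=c_i$ has $R=0$, so cancellation requires $n>d/32$.

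Conversely, take as the index the leading principal components of the block gradients at $\mathbf x$. For $n\ge C$ and $b\to\infty$, Theorems 1 and 3 place the best achievable variance, in the worst case over datasets with spectrum $\nu$, between
$$\frac1{16n}\sum_{j\ge16n}\nu_j\qquad\text{and}\qquad\frac Cn\sum_{j>cn/\log n}\nu_j .$$
The corresponding term in (1) is $\frac1n\sum_{j\ge1}\nu_j$.

**Theorem 4.** *Let $2\le K\le16n$ and $N\ge1024n^2$. Let the $c_i$ be independent, uniformly random standard basis vectors of $\mathbb R^K$. For a one-pass algorithm with buffer $n$:*

1. *if it ignores the data, then $\mathbb E\widetilde V\ge1/(32n)$;*
2. *if it learns $c_i$ only by reading $B_i$, then $\mathbb E\widetilde V\ge2^{-18}K/n^2$.*

Thus, even with two classes, advance knowledge is needed for the variance to vanish as $b$ grows.

#### 3.2.2 Convergence Rate Analysis

In round $t$, CorgiPile draws $n\le N$ distinct blocks uniformly and takes one SGD step of size $\eta_t$ on each of their examples.

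**Theorem 5.** *Suppose each $\nabla f_e$ is $L$-Lipschitz and $F$ is $\mu$-strongly convex with minimizer $\mathbf x^*$. In the setting of Theorem 1, run CorgiPile on the output with $\eta_t=\frac{3}{nb\mu(t+t_0)}$, where $t_0=48L^2/\mu^2$. After $\mathcal T$ rounds and $T=\mathcal Tnb$ examples,*
$$\mathbb E\|\mathbf x_{\mathcal T}-\mathbf x^*\|^2\lesssim\frac{\sigma^2+bR(\mathbf x^*)/n}{\mu^2T}+\frac{L^2\sigma^2}{\mu^4\mathcal T^2}+\frac{t_0^3\|\mathbf x_0-\mathbf x^*\|^2}{\mathcal T^3}.$$

When $R(\mathbf x^*)=0$, the leading term is that of random-access SGD, for any block size.

### 3.3 Complexity Analysis

Consider datasets that some $d$-dimensional index explains completely, with $d<b/2$. Table 1 gives the buffer needed to guarantee $\mathbb E\widetilde V\le2\sigma^2/b$ for all $N$. It follows from Theorems 1, 3 and 4, with $K=\min(d+1,16n)$.

| Information used | Offline queries | Buffer, in blocks |
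|---|---|---|
| None, as in Corgi² | $2N$ | $\Theta(b)$ |
| Blocks read so far | $2N$ | $\Omega(\sqrt{db})$ |
| Index | $2N$ | $\Omega(d)$ and $O(d\log(d+1))$ |

*Table 1: The cost of matching a full shuffle in one pass. If the index was not recorded in advance, building it by a scan adds $N$ reads.*

### 3.4 Discussion

1. **The logarithm.** We have not closed the gap between $d$ and $d\log d$.
2. **Computation.** Our bounds concern queries and buffer size. The constants are large, and we do not show that the plan can be found in polynomial time.
3. **Scope of the lower bounds.** They apply to one pass that keeps every example exactly once.

## Appendix A: Balanced Schedules

A *family* consists of $q$ items, each carrying a vector $v_i\in\mathbb R^D$ and a Euclidean vector $g_i$. The $g_i$ need not sum to zero here. Write
$$Ay=\sum_i y_iv_i,\qquad Gy=\sum_i y_ig_i,\qquad Q=\sum_i\|g_i\|^2 .$$
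*Scaling* the family by $y\in[0,1]^q$ gives the family $(y_iv_i,y_ig_i)$, omitting items with $y_i=0$.

A *schedule of length $\theta$* is a continuous, piecewise linear, nondecreasing path $z:[0,\theta]\to[0,1]^q$ with $z(0)=\mathbf 0$ and $Az(t)=tA\mathbf 1$. It is *complete* if $\theta=1$ and $z(1)=\mathbf 1$. An item is *open* if $0<z_i<1$ and *closed* if $z_i=1$. The *width* is the largest number of items open at once. The *energy* is $\int_0^\theta\|G(z'-\mathbf 1)\|^2dt$.

Throughout, $k\ge2$ is an integer with
$$k\ge C'D\log k \tag{2}$$
for a sufficiently large universal constant $C'$.

### A.1 Halving

**Lemma 1.** *For $\theta\in[0,1]$ and a set $J$ of items, there is $y\in[0,1]^q$ with fewer than $2(D+1)$ fractional coordinates such that*
$$Ay=\theta A\mathbf 1,\qquad \sum_{i\in J}y_i=\theta|J|,\qquad \|G(y-\theta\mathbf 1)\|^2\le Q/2 .$$

*Proof.* Start at $y=\theta\mathbf 1$, where the potential
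$$\Psi(y)=\|G(y-\theta\mathbf 1)\|^2+2\sum_iy_i(1-y_i)\|g_i\|^2$$
is at most $Q/2$. Suppose $s\ge2(D+1)$ coordinates are fractional. On these coordinates, the form $\|G\delta\|^2-2\sum_i\delta_i^2\|g_i\|^2$ has fewer than $s/2$ positive eigenvalues. Indeed, the Gram matrix of the normalized nonzero $g_i$ has trace at most $s$, so fewer than $s/2$ of its eigenvalues exceed $2$.

The form is therefore nonpositive on a subspace of dimension greater than $D+1$. This subspace contains some $\delta\ne0$ that preserves the $D+1$ linear constraints. Since $\Psi$ is concave along $\delta$, one endpoint of the feasible segment has no larger potential, and it has fewer fractional coordinates. Move there and repeat. ∎

**Lemma 2.** *Every nonempty family has a complete schedule of width at most $k+2(D+1)\lceil\log_2q\rceil$ and energy at most $4qQ/k$.*

*Proof.* Allow some items to be marked. We show by induction that if at most $2^jk$ items are unmarked, some complete schedule has at most $k+2(D+1)j$ unmarked items open at once and has energy at most $2(2^j-1)Q$.

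For $j=0$, take $z(t)=t\mathbf 1$. Otherwise apply Lemma 1 with $\theta=1/2$ and $J$ the unmarked items, and mark the fractional coordinates of $y$. The families scaled by $y$ and by $\mathbf 1-y$ each have at most $2^{j-1}k$ unmarked items. Their values of $Q$ sum to at most $Q$.

Run their schedules consecutively at double speed. The width bound follows. If their energies are $E_1$ and $E_2$, the total energy is
$$2E_1+2E_2+\|G(2y-\mathbf 1)\|^2\le4(2^{j-1}-1)Q+2Q=2(2^j-1)Q .$$
The cross terms vanish because both schedules are complete. To finish, take the least $j\ge0$ with $2^jk\ge q$. ∎

### A.2 Heavy and Light Items

**Lemma 3.** *A family with nonzero $v_i$ can be partitioned into sets $\mathcal H,\mathcal R,\mathcal L$ with $|\mathcal H|\le k^6$ and $|\mathcal R|\le D$, such that*
$$v_i\in k^{-5}Z\ \text{ for all } i\in\mathcal L,\qquad\text{where } Z=\sum_{j\in\mathcal R\cup\mathcal L}[-v_j,v_j]. \tag{3}$$

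*Proof.* Passing to the span, we may assume it is $\mathbb R^D$. Let $\mathcal K=\mathcal K'+[-v,v]$ be a symmetric convex body, with associated norm $\|\cdot\|_{\mathcal K}$. Then
$$\|v\|_{\mathcal K}\le1-\frac{\operatorname{vol}\mathcal K'}{\operatorname{vol}\mathcal K}\le D\|v\|_{\mathcal K}. \tag{4}$$
To see this, let $\alpha$ be the volume of the projection of $\mathcal K$ along $v$. The two volumes differ by $2\|v\|\alpha$. The length of a chord parallel to $v$ is a concave function on the projection, with maximum $\ell=2\|v\|/\|v\|_{\mathcal K}$. Hence $\ell\alpha/D\le\operatorname{vol}\mathcal K\le\ell\alpha$, which gives (4).

Let $\mathcal R$ be a basis among the $v_i$ with the largest absolute determinant. By Cramer's rule, every $v_i$ lies in $P=\sum_{j\in\mathcal R}[-v_j,v_j]$. Start with all other items in $\mathcal L$. While some item violates (3), move it to $\mathcal H$ and update $Z$.

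Put $\eta=k^{-5}$ and $\lambda=2D/\eta$. Since $P\subseteq Z$, the ratio $\operatorname{vol}(Z+\lambda P)/\operatorname{vol}Z$ always lies in $[1,(1+\lambda)^D]$. A removed vector has $\|v\|_Z>\eta$ and $\|v\|_{Z+\lambda P}\le1/\lambda$. By (4), its removal multiplies the ratio by at least
$$\frac{1-\eta/2}{1-\eta}\ge1+\frac\eta2 .$$
So there are at most $D\log(1+\lambda)/\log(1+\eta/2)$ removals, which is at most $k^6$ by (2). ∎

### A.3 Scheduling Light Items

**Lemma 4.** *Let $\pi$ be a probability measure on a finite set $\Omega$, and let $\mathcal G\subseteq\Omega^{2k}$ have product measure at least $1/2$. There is a nonempty $\mathcal C\subseteq\mathcal G$ with the following property. For every tuple in $\mathcal C$ and every position, the items that can be put in that position without leaving $\mathcal C$ have measure greater than $1/(8k)$.*

*Proof.* Start from $\mathcal G$. Whenever an axis-parallel line meets the current set in a nonempty set of $\pi$-measure at most $1/(8k)$, delete the intersection. Each line is treated at most once, so each of the $2k$ directions costs product measure at most $1/(8k)$. Measure at least $1/4$ remains. ∎

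**Lemma 5.** *Suppose a family $\mathcal R\cup\mathcal L$ satisfies (3), $|\mathcal R|\le D$, and every $v_i$ has first coordinate $1$. Then it has a schedule of length $1/32$, width at most $D+4k$, and energy $\lesssim qQ/k$.*

*Proof.* If $\mathcal L$ is empty, take $z(t)=t\mathbf 1$. Otherwise the first coordinate in (3) gives $q\ge k^5$. We again assume that the $v_i$ span $\mathbb R^D$.

**Step 1: weights.** Put $\epsilon=D/q$. Over invertible matrices $\Phi$, minimize
$$\sum_i\big(\|\Phi v_i\|^2+\epsilon^2\big)^{1/2}-\log|\det\Phi| .$$
A minimizer exists because the function diverges as $\|\Phi\|\to\infty$ or $\det\Phi\to0$. Replace $v_i$ by $\Phi v_i$, which changes neither (3) nor the set of schedules.

Set $w_i=(\|v_i\|^2+\epsilon^2)^{1/2}$, $u_i=v_i/w_i$ and $M(y)=\sum_iy_iw_iu_iu_i^\top$. Stationarity gives $M(\mathbf 1)=I$, so $\sum_i\|v_i\|^2/w_i=D$. Consequently,
$$\|u_i\|\le1,\qquad w_i\ge D/q,\qquad\sum_iw_i\le D+q\epsilon=2D .$$
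By (3), $\|v_i\|\le2Dk^{-5}$ for $i\in\mathcal L$.

**Step 2: random tuples are good.** Fix $y\in[0,1]^q$ with $M(y)\succeq I/2$, and a vector $p$ with $\|p\|\le1/k$. Let $W=\sum_iy_iw_i\le2D$, and put $\pi_i=y_iw_i/W$ on $\Omega=\operatorname{supp}y$. Call a $2k$-tuple *good* if some $r\ge0$ supported on its entries satisfies
$$Ar=Ay+p,\quad\sum_ir_iw_i\le2W,\quad M(r)\preceq4I,\quad\|G(r-y)\|^2\le\frac{112\,qQ}k. \tag{5}$$
We claim that an i.i.d. tuple from $\pi$ is good with probability at least $1/2$.

Split the tuple into halves $S,S'$, counted with multiplicity. With $\mathbf e_i$ the coordinate vectors, define
$$\hat y_S=\frac Wk\sum_{i\in S}\frac{\mathbf e_i}{w_i},\qquad M_S=\frac Wk\sum_{i\in S}u_iu_i^\top,\qquad\xi_S=Ay+p-A\hat y_S .$$
Then $\mathbb E\hat y_S=y$ and $\mathbb EM_S=M(y)$. Let each half correct the error of the other:
$$r_S=\frac Wk\sum_{i\in S}\big(1+\langle u_i,M_S^{-1}\xi_{S'}\rangle\big)\frac{\mathbf e_i}{w_i},\qquad r=\frac{r_S+r_{S'}}2 .$$
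When the inverses exist, $Ar_S=A\hat y_S+\xi_{S'}$, and hence $Ar=Ay+p$.

We use the matrix Chernoff bound [15] in the following form. If independent positive semidefinite $D\times D$ matrices have norm at most $\delta$ and their sum has mean between $I/2$ and $I$, then the sum lies between $I/4$ and $2I$ except with probability $2De^{-1/(16\delta)}$. This applies to $M_S$ with $\delta=2D/k$.

Condition on an $S$ with $I/4\preceq M_S\preceq 2I$. For $i\in S$, the vector $h=M_S^{-1}u_i$ has norm at most $4$. The variable $\langle h,Ay-A\hat y_{S'}\rangle$ is a sum of independent centered terms bounded by $16D/k$. Its variance is at most $\frac Wkh^\top M(y)h\le32D/k$. By Bernstein's inequality, it exceeds $1/2$ in absolute value with probability at most $2e^{-k/(300D)}$. Also $|\langle h,p\rangle|\le1/2$.

By (2) and a union bound, with probability at least $3/4$ both matrices are in the stated range and all $2k$ coefficients $1+\langle\cdot,\cdot\rangle$ lie in $[0,2]$. This gives $r\ge0$ and the first three conditions of (5).

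For the last condition, let $U$ and $\Gamma$ have columns $\sqrt{W/k}\,u_i$ and $\sqrt{W/k}\,g_i/w_i$ for $i\in S$. Then
$$G(r_S-y)=G(\hat y_S-y)+\Gamma U^\top M_S^{-1}\xi_{S'} .$$
We have $\mathbb E\|\Gamma\|_F^2=\sum_iy_i\|g_i\|^2/w_i\le qQ/D$. The first term has second moment at most $\frac Wk\mathbb E\|\Gamma\|_F^2\le2qQ/k$.

The vector $\xi_{S'}$ is independent of $S$, and
$$\mathbb E\,\xi_{S'}\xi_{S'}^\top\preceq\frac WkM(y)+pp^\top\preceq\frac{3D}kI .$$
When $M_S\succeq I/4$, we have $\|U^\top M_S^{-1}\|^2=\|M_S^{-1}\|\le4$. Restricted to this event, the second term thus has second moment at most $12qQ/k$.

So $\|G(r-y)\|^2$, restricted to the event that both matrices are in range, has expectation at most $28qQ/k$. By Markov's inequality, the last condition costs probability at most $1/4$. This proves the claim.

**Step 3: the schedule.** We run $k$ rounds of duration $\Delta=1/(32k)$. At the start $t$ of a round, put $x=\mathbf 1-z(t)$ and $\rho=1-t\ge1/2$, so that $Ax=\rho A\mathbf 1$. Let $J$ be the set of open items of $\mathcal L$. Inductively, $|J|\le2k$. Write $x=x_J+y$, where $x_J$ is the restriction to $J$, and put $p=(1-\rho/\Delta)Ax_J$. Then
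$$\|p\|\le32k\cdot2k\cdot2Dk^{-5}\le1/k .$$

Suppose for the moment that $M(y)\succeq I/2$. Step 2 and Lemma 4 give a set $\mathcal C$ of good tuples. Choose one, with its vector $r$, and move with velocity
$$z'=x_J/\Delta+r/\rho .$$
The choice of $p$ gives $Az'=A\mathbf 1$.

Whenever entries of the tuple close, replace them one position at a time by items that are not closed, staying in $\mathcal C$. Then continue with the new tuple's $r$. Such replacements exist: by (5), the items of $\Omega$ closed during the round have $\pi$-measure at most $2\Delta/\rho\le1/(8k)$. There are finitely many switches, since each follows the closing of an item.

An item leaves the tuple only when it is closed. Hence every open item lies in $\mathcal R$, in $J$, or in the current tuple, and the width is at most $D+4k$. The items of $J$ close at the end of the round, which restores $|J|\le2k$.

It remains to check $M(y)\succeq I/2$. The vector $\mathbf 1-y$ is the integral of $r/\rho$ over earlier rounds, plus the vectors $x_J$ of all rounds so far. The integral contributes at most $8I/32=I/4$ to $M$. The vectors $x_J$ involve at most $2k^2$ items, each contributing norm at most $\|v_i\|\le2Dk^{-5}$. Together they contribute at most $I/4$. Since $M(\mathbf 1)=I$, the bound follows.

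**Step 4: energy.** Within a round,
$$z'-x/\rho=(r-y)/\rho+(1/\Delta-1/\rho)x_J .$$
Using (5), $\|Gx_J\|\le\sqrt{2kQ}$ and $q\ge k^5$, we get $\|G(z'-x/\rho)\|\le\beta$ for some fixed $\beta\lesssim\sqrt{qQ/k}$.

The next round starts from $(\rho-\Delta)x/\rho-\int(z'-x/\rho)$. So the vector $Gx/\rho$, initially $G\mathbf 1$, changes by at most $2\Delta\beta$ per round. Therefore $\|G(z'-\mathbf 1)\|\le2\beta$ throughout. ∎

### A.4 Proof of Theorem 2

Take $v_i=(1,\|g_i\|^2,a_i)$ and $D=d+2$. Condition (2) holds if $C_0$ is large enough.

We build the path in phases. At the start $t$ of a phase, put $x=\mathbf 1-z(t)$ and $\rho=1-t$. The first two coordinates of $Ax=\rho A\mathbf 1$ give
$$\sum_ix_i=\rho N,\qquad\sum_ix_i\|g_i\|^2=\rho Q .$$
Let $O$ be the set of open items. We maintain $|O|\le160k$. If $\rho N\le k$, at most $k$ items are untouched, and we finish with constant velocity $x/\rho$.

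Otherwise, apply Lemma 3 to the untouched items and run two parts simultaneously, omitting an empty one.

* On $\mathcal R\cup\mathcal L$, run the schedule of Lemma 5.
* On $\mathcal H\cup O$ scaled by $x$, apply Lemma 1 with $\theta=1/32$ and $J=O$ to obtain $y$. Scale further by $y$, and run the schedule of Lemma 2 at $32$ times its speed.

Together they form a schedule of length $1/32$ for the family scaled by $x$. In the original time it lasts $\rho/32$. Thus phase $j$ starts with $\rho_j=(31/32)^j$, and the construction terminates.

**Width.** During a phase, the number of open items is at most
$$|O|+2(D+1)+k+2(D+1)\lceil\log_2(k^6+160k)\rceil+D+4k\lesssim k .$$
At most $\frac{31}{32}|O|$ items of $O$ have $y_i=0$. So the phase ends with at most $\frac{31}{32}|O|+2(D+1)+D+4k\le160k$ open items.

**Energy.** Each part has at most $161\rho N$ items, and its value of $Q$ is at most $\rho Q$. If $E$ is the energy from Lemma 2, the second part has energy at most $32(E+\rho Q/2)$. Since $\rho N>k$, the combined schedule has energy $\lesssim\rho^2NQ/k$.

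Let $m_j=Gx/\rho_j$ at the start of phase $j$, so $m_0=0$. Rescaling to the original time gives
$$\int_{\text{phase }j}\|Gz'-m_j\|^2dt\lesssim\rho_jNQ/k .$$
We also have $\rho_{j+1}(m_{j+1}-m_j)=-\int_{\text{phase }j}(Gz'-m_j)\,dt$. By Cauchy–Schwarz, $\|m_{j+1}-m_j\|\lesssim\sqrt{NQ/k}$, and so $\|m_j\|\lesssim j\sqrt{NQ/k}$. In the final segment, $Gz'$ equals the current $m_j$. Summing,
$$\int_0^1\|Gz'\|^2dt\lesssim\sum_{j\ge0}\rho_j(1+j^2)\frac{NQ}k\lesssim\frac{NQ}k .\qquad∎$$

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let $k=\lfloor n/(C_1+2)\rfloor$, which satisfies the hypothesis of Theorem 2 if $C$ is large. If $N<k$, use a single window; a uniform shuffle gives $\mathbb E\widetilde V\le\sigma^2/b$. Otherwise choose integers $0=\tau_0<\tau_1<\dots<\tau_s=N$ with window sizes $k_j=\tau_j-\tau_{j-1}\in[k,2k)$. Let $\bar a$ be the mean of the $a_i$.

**Plans.** A *plan* is a nonnegative $s\times N$ matrix $X$ with unit column sums such that, for every $j$:

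* $\sum_iX_{ji}=k_j$ and $\sum_iX_{ji}a_i=k_j\bar a$;
* at most $\tau_j+C_1k$ columns have a nonzero entry in the first $j$ rows.

The plans form a compact set that depends on the data only through the index. Put
$$\mathcal E_X(g)=\sum_j\frac1{k_j}\Big\|\sum_iX_{ji}g_i\Big\|^2 .$$
For zero-sum $g$, Theorem 2 gives the plan $X_{ji}=z_i(\tau_j/N)-z_i(\tau_{j-1}/N)$. By Cauchy–Schwarz, it has $\mathcal E_X(g)\le\frac{C_1}k\sum_i\|g_i\|^2$.

Now $\mathcal E_X(g)$ is bilinear in $X^\top\operatorname{diag}(1/k_j)X$ and the Gram matrix of $g$. The unit-trace Gram matrices of zero-sum arrays form a compact convex set. The minimax theorem therefore gives one distribution on plans such that
$$\mathbb E\,\mathcal E_X(g)\le\frac{C_1}k\sum_i\|g_i\|^2\quad\text{for every zero-sum }g. \tag{6}$$
Algorithm 1 draws $X$ from this distribution.

**Rounding.** Dependent rounding [16] rounds edge weights in $[0,1]$ on a bipartite graph to random values in $\{0,1\}$. It preserves each expectation and each integer weighted degree, and edges at a common vertex are nonpositively correlated. Apply it with weight $X_{ji}$ between window $j$ and each example of $B_i$. Every example goes to exactly one window, and window $j$ receives $k_jb$ examples.

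When window $j$ is ready, at most $\tau_j+C_1k$ blocks have been read and $\tau_{j-1}$ have been written. The buffer thus holds at most $(C_1+2)kb\le nb$ examples.

**Variance.** Let $\Lambda$ attain $R(\mathbf x)$ and put $g_i=\bar\gamma_i-\Lambda(a_i)$. Least-squares residuals sum to zero, and so do the $\bar\gamma_i$. Hence $\Lambda(\bar a)=0$ and $\sum_iX_{ji}\bar\gamma_i=\sum_iX_{ji}g_i$.

Let $Y_j$ be the sum of $\gamma_e$ over window $j$. Given $X$, the covariance matrix of this window's membership indicators has nonpositive off-diagonal entries and zero row sums. It is therefore at most twice its diagonal in the semidefinite order, and
$$\mathbb E\big[\|Y_j\|^2\mid X\big]\le b^2\Big\|\sum_iX_{ji}g_i\Big\|^2+2\sum_i\sum_{e\in B_i}X_{ji}\|\gamma_e\|^2 .$$
Given the window, the mean of a uniform $b$-subset has expected squared norm at most
$$\frac{\|Y_j\|^2}{(k_jb)^2}+\frac1{k_jb^2}\sum_{e\in\text{window }j}\|\gamma_e\|^2 .$$
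Averaging over the $N$ output blocks and applying (6),
$$\mathbb E\widetilde V\le\frac{C_1}kR+\frac{2\sigma^2}{kb}+\frac{\sigma^2}b .\qquad∎$$

### B.2 Proof of Theorem 3

Number the inputs in reading order and the outputs in writing order. Let $P_{li}$ be the fraction of output $l$ that comes from input $i$. The matrix $P$ is doubly stochastic, and the buffer bound forces $i\le l+n-1$ on its support.

The positive integer $l+n-i$ has mean $n$ under the distribution $P/N$. So mass at least $N/2$ lies on the at most $2nN$ entries with $1\le l+n-i\le2n$. By Cauchy–Schwarz,
$$\frac1N\sum_{l,i}P_{li}^2\ge\frac1{8n}. \tag{7}$$

Put $K=16n$ and pad the spectrum with zeros to length $s(K-1)$. Let $\phi(1),\dots,\phi(K)\in\mathbb R^{K-1}$ form a regular simplex with $\langle\phi(u),\phi(u')\rangle=K\mathbb 1[u=u']-1$. A uniform vertex has mean zero and identity covariance.

For $N$ a multiple of $K^s$, give the blocks labels $(\ell_1(i),\dots,\ell_s(i))\in[K]^s$, using each label equally often. Set
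$$c_i=\operatorname{diag}(\sqrt\nu)\,\big(\phi(\ell_1(i)),\dots,\phi(\ell_s(i))\big).$$
The block covariance is $\operatorname{diag}(\nu)$. For each $r\le s$, nonnegativity of $P$ gives
$$\Big\|\sum_iP_{li}\,\phi(\ell_r(i))\Big\|^2\ge K\sum_iP_{li}^2-1 .$$
By (7), the right side averages at least $1$ over $l$. Hence
$$\widetilde V\ge\sum_{r=1}^s\nu_{r(K-1)}\ge\frac1{K-1}\sum_{j\ge K}\nu_j .\qquad∎$$

### B.3 Proof of Theorem 4

**Part 1.** The matrix $P$ is independent of the data. By (7),
$$\mathbb E\widetilde V=\Big(1-\frac1K\Big)\frac1N\,\mathbb E\sum_{l,i}\Big(P_{li}-\frac1N\Big)^2\ge\frac12\Big(\frac1{8n}-\frac1N\Big)\ge\frac1{32n}.$$

**Part 2.** In reading order, the $c_i$ are still independent and uniform. Let $o_l=\sum_iP_{li}c_i$ be the mean of output $l$. For $0\le l\le N-n$, the vector
$$\sum_{i\le l+n}c_i-\sum_{j\le l}o_j$$
is nonnegative and has $\ell_1$-norm $n$.

Put $H=\lceil256n^2/K\rceil$, so that $K\le H\le512n^2/K$. For $l+2H\le N-n$, define
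$$Y=\sum_{j=1}^H(c_{l+n+H+j}-c_{l+n+j}),\qquad Y'=\sum_{j=1}^H(o_{l+H+j}-o_{l+j}).$$
Taking a second difference at $l$, $l+H$ and $l+2H$ gives $\|Y-Y'\|_1\le4n$.

Each coordinate of $Y$ is a sum of independent symmetric variables in $\{-1,0,1\}$. It has variance $s^2\ge H/K\ge1$ and fourth moment at most $s^2+3s^4\le4s^4$. By Hölder's inequality, its expected absolute value is at least $s/2$. Thus $\mathbb E\|Y\|_1\ge\sqrt{KH}/2\ge8n$, and $\mathbb E\|Y'\|_1\ge4n$. With $\bar c$ the mean of all the $c_i$,
$$\frac{16n^2}K\le\mathbb E\|Y'\|^2\le2H\sum_{j=1}^{2H}\mathbb E\|o_{l+j}-\bar c\|^2 .$$
These $2H$ outputs therefore have average expected squared deviation at least $4n^2/(KH^2)\ge2^{-16}K/n^2$. Disjoint runs of this kind cover at least $N-n-2H\ge N/4$ outputs. ∎

### B.4 Proof of Theorem 5

Condition on the output layout, and write $\widetilde V=\widetilde V(\mathbf x^*)$. Consider a round that starts at $\mathbf x$ with buffer $S$. Put $r=\|\mathbf x-\mathbf x^*\|$ and $\kappa=nb\eta_t\le\mu/(16L^2)$. The round ends at
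$$\mathbf x^+=\mathbf x-\kappa(\nabla f_S(\mathbf x)+\varepsilon),$$
where $f_S$ is the mean loss over $S$ and $\|\varepsilon\|\le L\delta$, with $\delta$ the largest distance from $\mathbf x$ during the round.

Smoothness gives $\delta\le\kappa\big(\frac1{nb}\sum_{e\in S}\|\nabla f_e(\mathbf x)\|+L\delta\big)$, and $\kappa L\le1/2$. The layout partitions the dataset, so $\mathbb E\nabla f_S=\nabla F$, and
$$\mathbb E\|\varepsilon\|^2\le8\kappa^2L^2(\sigma^2+L^2r^2),\qquad\mathbb E\|\nabla f_S(\mathbf x)\|^2\le2\widetilde V/n+2L^2r^2 .$$
Expand the square, using strong convexity and $2\kappa r\|\varepsilon\|\le\kappa\mu r^2/2+2\kappa\|\varepsilon\|^2/\mu$. This gives
$$\mathbb E\|\mathbf x^+-\mathbf x^*\|^2\le(1-\kappa\mu)r^2+\frac{4\kappa^2\widetilde V}n+\frac{32\kappa^3L^2\sigma^2}\mu .$$
Write $\kappa=3/(\mu s)$ with $s=t+t_0$. Multiply by $s^3$, use $s^3-3s^2\le(s-1)^3$, and telescope:
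$$\mathbb E\|\mathbf x_{\mathcal T}-\mathbf x^*\|^2\le\frac{36\,b\widetilde V}{\mu^2T}+\frac{864L^2\sigma^2}{\mu^4\mathcal T^2}+\frac{t_0^3\|\mathbf x_0-\mathbf x^*\|^2}{\mathcal T^3}.$$
The point $\mathbf x^*$ does not depend on the layout. We may therefore average over layouts and apply Theorem 1 at $\mathbf x^*$. ∎
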